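\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{When Do More Redundant Requests Increase Latency?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider $n$ servers with a central first-come, first-served buffer. Each request is sent to $r$ servers and leaves as soon as $k$ of them have finished. When service is memoryless and unfinished copies are removed at no cost, it is known that $r=n$ minimizes the average latency under any arrival process, and that for $k=1$ every increase of $r$ helps. We ask which increases of $r$ are sure to help when $k>1$.

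Not all of them are. For suitable large $k$ and bursty arrivals, raising the degree from $r$ to $R<2r$ can multiply the average latency by nearly $\frac12+\frac rR$, and hence by nearly $\frac32$. We prove that this is the worst case in large systems. If $n$ is at least a constant times $R^7$, then for every arrival sequence the factor is at most $\max\{1,\frac12+\frac rR\}$, up to an error that vanishes as $n$ grows, and any $R\ge2r$ strictly reduces the average latency. We also give a heavy-everywhere service distribution, of infinite mean, under which one additional copy turns a finite average latency into an infinite one.
\end{abstract}

\section{Introduction}
A storage system that uses an $(n,k)$ code can answer a read from any $k$ of its $n$ servers. To avoid waiting for a slow server, it may contact $r>k$ servers and cancel the jobs that remain when $k$ have answered. Shah, Lee and Ramchandran~\cite{SLR} studied how this \emph{request-degree} $r$ affects latency. For memoryless service and free removal of jobs, they proved two results that hold under arbitrary arrivals. If $k=1$, the average latency decreases with $r$. For general $k$, it is smallest at $r=n$.

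The second result does not compare two degrees below $n$. Yet this is the comparison that matters in a large system, where a read may go to a few more servers but not to all of them. One would expect the larger degree to win. With memoryless service, redundancy costs no capacity, and it makes every isolated request faster. The simulations in~\cite{SLR} agree with this expectation.

We show that it is false, and for large systems we determine by how much it can fail. Let $L(r)$ be the average latency at degree $r$, and let $R>r$. As $n\to\infty$ with $n\ge R^7$ and $R/r\to\gamma$, the largest possible limit of $L(R)/L(r)$ over all $k$ and all arrival sequences is
\[
\frac12+\frac1\gamma\qquad\text{for }1\le\gamma<2 .
\]
Moreover $L(R)<L(r)$ whenever $R\ge2r$ and $n$ exceeds a constant times $R^7$. In such systems \emph{doubling the degree always helps, and no smaller factor can replace two}. The greatest harm comes from a small relative increase. Table~\ref{tab} lists the results.

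\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|l|l||l|c|}
\hline
$n$&$k$&Degrees&Arrivals&Service&Outcome&Result\\
\hline\hline
suitable, unbounded&large&suitable $r<R<2r$&bursts&memoryless&$L(R)/L(r)$ nearly $\frac12+\frac rR$&Thm.~\ref{thm:bad}\\
$\ge C_1R^7$&any&any $r<R$&any&memoryless&$L(R)/L(r)\le\max\{1,\frac12+\frac rR\}+o(1)$&Cor.~\ref{cor}\\
$\ge C_1R^7$&$\ge2$&$R\ge2r$&any&memoryless&$L(R)<L(r)$&Cor.~\ref{cor}\\
$\ge C_1R^7$&$\ge2$&$r=k$, $R\ge k+2$&any&memoryless&$L(R)<L(r)$&Cor.~\ref{cor}\\
$8$&$1$&$r=4$, $R=5$&Poisson&Lomax, infinite mean&$L(r)<\infty=L(R)$&Thm.~\ref{thm:heavy}\\
\hline
\end{tabular}
\caption{The effect of raising the request-degree from $r$ to $R$. The buffer is centralized, removal is free, and $C_1$ is an absolute constant.}
\label{tab}
\end{table}

Section~\ref{sec:lit} reviews earlier work, and Section~\ref{sec:model} gives the model and an example. Section~\ref{sec:results} states the results, and Section~\ref{sec:open} lists open problems. Appendix~\ref{app:aux} contains two auxiliary propositions. The theorems are proved in Appendix~\ref{app:proofs}.

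\section{Related Literature}\label{sec:lit}
The closest work is~\cite[Theorems 1 and 2]{SLR}, described above. Most other comparisons of degrees concern $k=1$. Koole and Righter~\cite{KR} show that full replication is optimal for heavy-everywhere (new-worse-than-used) service. Joshi, Soljanin and Wornell~\cite{JSW} show that the server time spent on $r$ simultaneous copies is monotone in $r$ when the service tail is log-convex or log-concave. Gardner et al.~\cite{Gardner} compute the latency exactly for Poisson arrivals, memoryless service and randomly placed copies. Poloczek and Ciucu~\cite{PC} exhibit non-monotone effects of replication that arise because replication changes the stability region. That mechanism is absent from our memoryless setting. For requests that need several jobs, Sun, Koksal and Shroff~\cite{SKS} give replication policies within an additive gap of the optimal delay, and Gao, Iravani and Perry~\cite{GIP} study stability at $r=n$. We know of no earlier theorem that orders the average latencies at two degrees below $n$ for $k>1$ and arbitrary arrivals.

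Our question is related to the classical choice between a few fast servers and many slow ones. One fast server is best for Erlang service~\cite{Stidham}, whereas slow servers can be better under heavy tails~\cite{SW}. Theorem~\ref{thm:heavy} uses the blocking mechanism behind the latter fact, in which one long job leaves the other servers overloaded. Asking how much an added resource can hurt goes back to Graham~\cite{Graham}. Our lower bound on $L(r)$, a pooled queue plus about half a service time, follows the idea of the bound of Eastman, Even and Isaacs~\cite{EEI} for parallel machines.

\section{System Model}\label{sec:model}
We use the centralized model of~\cite{SLR}. Each request is a \emph{batch} of $r$ \emph{jobs}, where $k\le r\le n$, and the jobs of a batch must go to distinct servers. An arriving batch takes as many idle servers as it can, and its other jobs wait in a common buffer. A server that becomes free takes a waiting job from the earliest batch that it has not yet served, if there is such a job. A batch departs when $k$ of its jobs are complete, and its other jobs are then removed instantly. Service times are i.i.d. Except in Theorem~\ref{thm:heavy}, they are exponential with rate $1$.

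The system starts empty. An \emph{arrival sequence} is a finite list of times $0\le a_1\le\dots\le a_J$, with ties ordered by index. If $D_j$ is the departure time of batch $j$, the \emph{average latency} is
\[
L(r)=\frac1J\sum_{j=1}^J\E[D_j-a_j].
\]
Bounds that hold for every arrival sequence extend, by conditioning, to random arrivals independent of the service times. They also extend to long-run averages, because later batches do not affect earlier ones (Proposition~\ref{prop:structure}).

The \emph{phase} of a batch is its number of completed jobs. A batch in phase $c$ occupies at most $r-c$ servers. Hence
\[
L(r)\ \ge\ s(r):=\sum_{c=0}^{k-1}\frac1{r-c},
\]
the mean latency of an isolated batch. A batch in the system is \emph{pending} if one of its jobs is waiting, and \emph{launched} otherwise. The letter $C$ denotes an absolute constant that may change from line to line.

The next example is an idealization that explains the anomaly. Theorem~\ref{thm:bad} makes it rigorous.

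\begin{example}\label{ex}
If $1\ll k\ll r$, a batch holds almost $r$ servers for a time close to $k/r$. Treat this as exact, and measure time in units of $k/n$. Let four batches arrive at each of the times $0,4,8,\ldots$

With degree $n/4$, four batches are served together for $4$ units, and every latency is $4$. With degree $n/3$, three batches can be in service, and each takes $3$ units. The starting times are then
\[
0,0,0,3,\qquad 4,4,6,7,\qquad 8,9,10,11,\qquad 12,13,14,15,\qquad\ldots
\]
From the third burst on, the latencies are $3,4,5,6$, with average $4.5$. The first two bursts leave some servers idle and put the three groups of servers out of step. The lost time is never recovered.
\end{example}

\section{Analytical Results}\label{sec:results}
We begin with the harm that a larger degree can do.

\begin{theorem}[memoryless service, large $k$, bursty arrivals]\label{thm:bad}
Let $p<q$ be coprime positive integers, and let $\varepsilon>0$. There are integers $k\le h$ with the following property. For $r=ph$, $R=qh$ and every $n$ divisible by $pqh$, some arrival sequence satisfies
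\[
L(R)\ \ge\ \Bigl(\frac12+\frac rR-\frac1{2q}-\varepsilon\Bigr)L(r).
\]
The same inequality holds for the long-run averages when this sequence is repeated with a sufficiently long period. The system is then stable at every degree.
\end{theorem}

The choice $(p,q)=(3,4)$ gives the ratio $9/8$ of Example~\ref{ex}. Taking $q$ large, we can bring $R/r$ arbitrarily close to any $\gamma\in[1,2)$ and the factor arbitrarily close to $\frac12+\frac1\gamma>1$, with $n$ as large as we like.

The main result is a matching bound. Its error does not depend on the load or on the number of arrivals.

\begin{theorem}[memoryless service, general $k$, any arrivals, many servers]\label{thm:main}
Let $k\le r\le R$ and $n\ge11R^4$. For every arrival sequence,
\[
L(R)-L(r)\ \le\ \Delta+\frac{CR\log n}{\sqrt n},
\qquad\text{where}\quad
\Delta=\sum_{c=1}^{k-1}\Bigl(\frac1{R-c}-\frac{c}{k(r-c)}\Bigr).
\]
\end{theorem}

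\begin{corollary}[which increases are safe]\label{cor}
There is an absolute constant $C_1$ such that the following hold for memoryless service, $k\le r<R$, $n\ge C_1R^7$ and every arrival sequence.
\begin{enumerate}
\item[(a)] $L(R)\le\bigl(\max\{1,\frac12+\frac rR\}+CR^2n^{-1/2}\log n\bigr)L(r)$.
\item[(b)] If $k\ge2$ and $R\ge2r$, then $L(R)\le L(r)-1/(2R^2)$.
\item[(c)] If $k\ge2$ and $R\ge k+2$, then $L(R)\le L(k)-1/(2R^2)$.
\end{enumerate}
Part (a) needs only $n\ge11R^4$.
\end{corollary}

By Theorem~\ref{thm:bad}, neither the term $\frac12+\frac rR$ in (a) nor the factor $2$ in (b) can be improved uniformly in $k$ and $r$. Part (c) says that two or more redundant jobs are always better than none in these systems. The case $k=1$, omitted from (b) and (c), is~\cite[Theorem 1]{SLR}.

Finally we return to $k=1$ and change the service distribution. A distribution is \emph{heavy-everywhere}~\cite{SLR} if $\Prob(X>a+b)\ge\Prob(X>a)\Prob(X>b)$ for all $a,b\ge0$. Degree $n$ is still optimal for this class~\cite{KR}, but the harm done by one more copy is no longer bounded.

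\begin{theorem}[heavy-everywhere service, $k=1$, Poisson arrivals]\label{thm:heavy}
Let $n=8$ and $k=1$, and let arrivals be Poisson with rate $1/2$. Let the service times have the heavy-everywhere Lomax distribution $\Prob(X>x)=(1+x)^{-2/5}$. The system is stable at degrees $4$, $5$ and $8$. Its long-run average latency is finite at degrees $4$ and $8$, and infinite at degree $5$.
\end{theorem}

This distribution has infinite mean. The system is therefore unstable at degree $1$, a case that~\cite{SLR} excludes.

\section{Conclusions and Open Problems}\label{sec:open}
The optimality of full redundancy does not make each step towards it an improvement. In large systems with memoryless service, an increase of the degree can raise the average latency by about one half and by no more, and doubling the degree is always safe. The following questions remain open.
\begin{itemize}
\item Do the constants $2$ and $3/2$ hold for every $n$? Our upper bounds need $n$ to be polynomially large in $R$, although the anomaly already occurs at $R=n/3$.
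\item What is the smallest $k$ for which a larger degree can hurt under memoryless service?
\item Is the latency monotone in the degree when service is memoryless and arrivals are Poisson?
\item Is it monotone for $k=1$ and heavy-everywhere service of finite mean?
\end{itemize}

\appendices
\section{Properties of the Scheduler and of the Poisson Process}\label{app:aux}
We state two propositions and then prove them. For a system of degree $r$, let $c_j$ be the phase of batch $j$, and let $M_j$ be the number of servers that are not serving a batch earlier than $j$.

\begin{proposition}\label{prop:structure}
The following hold at all times.
\begin{enumerate}
\item[(a)] A batch $j$ in the system has started exactly $\min\{r,M_j\}$ jobs. In particular, later batches do not affect earlier ones.
\item[(b)] If batch $j$ is pending, then $M_{j+1}=c_j<k$. Hence every later batch in the system is pending and has phase at most $c_j$. Also, $c_j\ge1$ if some server is idle.
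\item[(c)] If some batch is pending, the launched batches occupy more than $n-r$ servers. Each completion at one of these servers starts a job of the earliest pending batch.
\end{enumerate}
\end{proposition}

\begin{proposition}\label{prop:max}
Let $\Pi$ be a Poisson counting process of constant rate on $[0,a]$, and let $g$ be any deterministic right-continuous step function. Put $Z=\Pi+g$ and $Z^*=\max_{[0,a]}Z$. For every $y\ge1$,
\[
\E\sum_{\text{points }t\text{ of }\Pi}e^{-(Z^*-Z(t))/y}\ \le\ Cy^2 .
\]
The constant does not depend on $a$, on $g$ or on the rate.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:structure}]
When a server starts a job of batch $j$, every earlier batch either has no waiting job or has already been served by it. This remains true afterwards, so the server never again serves an earlier batch. Thus batch $j$ has started at most $M_j$ jobs. Conversely, if $j$ is pending, every server that is idle or serves a later batch must have served $j$ already. A pending batch has therefore started exactly $M_j$ jobs, and the formula in (a) follows. It shows that the number of servers working on batch $j$ is a function of the phases of the batches up to $j$.

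A pending batch $j$ occupies $M_j-c_j$ servers, which gives (b). If $j$ is the earliest pending batch, then $M_j<r$, and all earlier batches in the system are launched. A completion at one of them increases $M_j$. This gives (c).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:max}]
Rescale time so that the rate is $1$. Put
\[
\mathcal N_s(y)=\{Z(s)\ge Z^*-y\},\qquad G(y)=\int_0^a\Prob(\mathcal N_s(y))\,ds .
\]
By the Mecke formula, the expected number of points $t$ with $Z(t)\ge Z^*-y$ is at most $G(y+1)$. The expectation in the proposition is then at most $\sum_{m\ge0}e^{-m}G((m+1)y+1)$, so it suffices to prove $G(y)\le Cy^2$. As $G$ is nondecreasing, we may assume $y\ge y_0$ for a large absolute constant $y_0$. Let $H=\sup_{y\ge y_0}G(y)/y^2$, which is finite because $G\le a$.

Fix $s\in[y^2,a-y^2]$. Define the fluctuation in the window $[s-y^2,s+y^2]$ by
\[
O=\sup_{0\le x\le2y^2}\bigl|\Pi(s-y^2+x)-\Pi(s-y^2)-x\bigr| .
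\]
Doob's exponential inequality with parameter $1/y$ gives $\Prob(O>Ky)\le2e^{2-K}\le15e^{-K}$. In particular $\Prob(O\le4y)\ge\frac12$.

\emph{Large fluctuations.} Resample the points in the window independently, obtaining $Z'$ and $O'$. Then $|Z-Z'|\le O+O'$ everywhere. If $\mathcal N_s(y)$ holds, $O\le(K+1)y$ and $O'\le4y$, then $Z'$ satisfies $\mathcal N_s((2K+11)y)$. Since $O'$ is independent of $Z$, and $O$ is independent of $Z'$,
\[
\Prob\bigl(\mathcal N_s(y),\ Ky<O\le(K+1)y\bigr)\le30e^{-K}\,\Prob\bigl(\mathcal N_s((2K+11)y)\bigr).
\]
Choose an integer $K_0$ with $30\sum_{K\ge K_0}(2K+11)^2e^{-K}\le\frac12$. After integration over $s$, the events with $O>K_0y$ contribute at most $Hy^2/2$ to $G(y)$.

\emph{Small fluctuations.} Let $N_-$ and $N_+$ count the points in the left and right halves of the window. If $O\le K_0y$ and $y_0\ge4K_0$, then $N_--N_+\le3K_0y$ and $y^2/2\le N_+\le3y^2/2$. Put $\eta=4/y$. Add an independent Poisson process of rate $\eta$ to the left half, and delete each point of the right half independently with probability $\eta$. For $y_0$ large, the numbers of added and deleted points both lie in $(y,8y]$ with conditional probability at least $\frac12$.

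Suppose that this happens and that $\mathcal N_s(y)$ held. The modified $Z$ is then larger at $s$ than anywhere outside the window, so its first maximizer lies in the window. Its counts satisfy $N_--N_+\le(3K_0+16)y$. The law of the modified process has density
\[
(1+\eta)^{N_-}(1-\eta)^{N_+}\le e^{\eta(N_--N_+)}
\]
with respect to the original law, and on this event the density is at most $e^{12K_0+64}$. With $s^*$ denoting the first maximizer of $Z$, we obtain
\[
\Prob\bigl(\mathcal N_s(y),\ O\le K_0y\bigr)\le C\,\Prob(|s^*-s|\le y^2).
\]
The right side integrates to at most $2Cy^2$.

The values of $s$ within $y^2$ of an endpoint contribute at most $2y^2$. Altogether $H\le C+H/2$, so $H$ is bounded by an absolute constant.
\end{proof}

\section{Proofs}\label{app:proofs}
We first outline the two main arguments. For Theorem~\ref{thm:bad}, we show that for large $k$ almost all batches follow the deterministic recursion of Example~\ref{ex}. For Theorem~\ref{thm:main}, we compare both systems with a scalar reference queue driven by their service clock. The lower bound for degree $r$ follows from convexity. For degree $R$, the numbers of batches that have reached the various phases obey a linear recursion with noise, and an exponential Lyapunov function controls how far they lag behind the reference. A lasting lag can arise only near the maximum of a certain Poisson process with drift. Proposition~\ref{prop:max} shows that there are few such moments, however long the arrival sequence is.

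In the proofs of Theorems~\ref{thm:bad} and~\ref{thm:heavy}, we attach a service time to every job in advance, and write $S_j$ for the $k$th smallest among those of batch $j$. Batch $j$ departs at most $S_j$ after it is launched.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:bad}} (memoryless service, large $k$, bursty arrivals)]
Fix an integer $T>p$. Put $h=k^2$ and $n=wpqh$. We let $k\to\infty$, and every estimate below is uniform in $w\ge1$. Measure time in units of $k/(pqh)$, so that $k/r$ becomes $q$ and $k/R$ becomes $p$. At each of the times $0,q,\ldots,(T-1)q$, let a burst of $n/r=qw$ batches arrive. Number the bursts and the batches from $0$.

\emph{Degree $r$.} In the original units, $S_j$ has mean $s(r)=(1+o(1))k/r$ and variance at most $k/(r-k)^2$. In the new units this gives $\E|S_j-q|=o(1)$. Let $X_i$ be the sum of $(D_l-iq)^+$ over all batches $l$ of the bursts before burst $i$.

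Consider the $u$th batch of burst $i$, where $1\le u\le qw$. Once at most $qw-u$ batches of earlier bursts remain, the batches ahead of it occupy at most $n-r$ servers, so it is no longer pending. Its time spent pending is therefore at most the $(qw-u+1)$th largest term of $X_i$. These times sum to at most $X_i$ over the burst. Hence the total latency of burst $i$ is at most $X_i+\sum_jS_j$, and
\[
X_{i+1}\le2X_i+\sum_j|S_j-q|,
\]
where both sums run over burst $i$. Since $X_0=0$ and $T$ is fixed, $\E X_i=o(w)$. Thus
\begin{equation}\label{eq:small}
L(r)\le q+o(1).
\end{equation}

\emph{Degree $R$.} Put $m=n/R=pw$, $\delta=k^{-1/4}$ and $\eta=k^{-1/8}$. Note that $k\le\delta^2R$. Let $\sigma_j$ be the smaller of $Tq$ and the first time $t\ge a_j$ at which $M_j\ge\delta R$. Since $M_j$ is nonincreasing in $j$, the times $\sigma_j$ are nondecreasing.

Call batch $j$ \emph{exceptional} if $D_j<\sigma_j+(1-\eta)p$. Before $\sigma_j$ the batch has fewer than $\delta R$ servers, so it completes at most $\delta kTq/p=o(\eta k)$ jobs in expectation. Its number of completions in the next $(1-\eta)p$ units is dominated by a Poisson variable with mean $(1-\eta)k$. By the inequalities of Markov and Chebyshev, it is exceptional with probability $o(1)$. The number $b$ of exceptional batches thus has mean $o(w)$.

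Suppose that $\sigma_j<Tq$. At time $\sigma_j$ we have $M_j\ge\delta R\ge k$, so no earlier batch is pending, by Proposition~\ref{prop:structure}(b). Each earlier batch in the system then occupies at least $(1-\delta^2)R$ servers. The number of such batches is an integer not exceeding $(m-\delta)/(1-\delta^2)$, and hence is at most
\[
m-1+\lfloor3\delta m\rfloor .
\]
Indeed, the quotient is less than $m$ if $\delta m<1$. If $\delta m\ge1$ and $\delta\le\frac12$, it is at most $m+\delta m\le m-2+3\delta m$.

Put $m'=m+\lfloor3\delta m\rfloor+b$, so that $\E[m'-m]=o(w)$. If $j\ge m'$, at least $b+1$ of the batches $j-m',\ldots,j-1$ have departed by time $\sigma_j$. One of them is not exceptional. Therefore
\begin{equation}\label{eq:rec}
\sigma_j\ge\sigma_{j-m'}+(1-\eta)p\qquad\text{if }j\ge m'\text{ and }\sigma_j<Tq .
\end{equation}

Write $j=wx+u$ with $0\le u<w$, so that $a_j=x-(x\bmod q)$. Suppose that $x\ge pq$ and $u\ge q(m'-m)$. By coprimality there is an $l\in\{0,\ldots,q-1\}$ for which $q$ divides $x-lp$. Then $j-lm'\ge w(x-lp)\ge0$, so batch $j-lm'$ arrives no earlier than $x-lp$. Applying~\eqref{eq:rec} $l$ times gives $\sigma_j\ge x-\eta lp$. This bound is trivial if $\sigma_j=Tq$. If $j$ is not exceptional, it follows that
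\[
D_j-a_j\ge(x\bmod q)+p-\eta pq .
\]
The condition $x\ge pq$ excludes $p$ of the $T$ bursts. The other two conditions exclude an expected fraction $o(1)$ of the batches. Hence
\[
L(R)\ge\Bigl(1-\frac pT\Bigr)\Bigl(\frac{q-1}2+p\Bigr)-o(1).
\]
Together with~\eqref{eq:small}, this proves the inequality with $\varepsilon/2$ in place of $\varepsilon$, on choosing first $T$ and then $k$ large.

\emph{Periodic repetition.} Fix $n$ and any degree. The earliest batch in the system is always launched. So once a copy of the sequence has begun and all earlier copies have left, that copy is cleared within time $Tq+\sum_jS_j$. At the start of a copy, the time needed to clear the earlier ones is therefore dominated by the stationary waiting time of a $D/G/1$ queue with this service time. As the period grows, this queue becomes stable, and both the mean of its waiting time and the probability that it is positive tend to $0$. The clearing time is independent of the service times of the new copy. Hence the average latency of every copy tends, uniformly, to that of an isolated copy.
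\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}} (memoryless service, general $k$, any arrivals)]
Drive each system by a Poisson process $\Pi$ of rate $n$, whose points we call \emph{rings}. At each ring a server is chosen uniformly and independently, and it completes its job if it has one. Write $\E_\Pi$ for expectation given the ring times. A superscript $(i)$ denotes the value just before ring $i+1$. Let $A$ be the number of arrivals so far, and let $B$ be the number of busy servers.

The \emph{reference queue} $Q$ starts at $0$. It increases by $k$ at each arrival and decreases by $\min\{1,RQ/n\}$ at each ring. It is determined by the ring times. Put $\iota=1-\min\{1,RQ/n\}$. Let $\omega_j$ be the value of $(Q-n/R)^+$ immediately after batch $j$ is added, and put $\bar\omega=(nJ)^{-1}\sum_j\E\omega_j$. The theorem follows by subtracting the first of the following bounds from the second:
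\begin{align}
L(r)&\ge\bar\omega+\frac1R+\frac1k\sum_{c=1}^{k-1}\frac c{r-c}-\frac k{2n},\label{eq:lower}\\
L(R)&\le\bar\omega+s(R)+\frac{CR\log n}{\sqrt n}.\label{eq:upper}
\end{align}

\emph{Step 1: Proof of~\eqref{eq:lower}.} In the system of degree $r$, let $Y=\sum(k-c_j)$, summed over the batches present. Then $B\le\min\{n,RY\}$, and a ring reduces $Y$ by $B/n$ on average. The map $y\mapsto y-\min\{1,Ry/n\}$ is convex and nondecreasing. Jensen's inequality and induction therefore give $\E_\Pi Y\ge Q$ at all times.

The number of batches present is $(Y+\sum c_j)/k$. Each batch spends an expected time of at least $1/(r-c)$ in phase $c$. Integrating over time, we get
\begin{equation}\label{eq:area}
L(r)\ge\frac1{knJ}\,\E\sum_{i\ge0}Q^{(i)}+\frac1k\sum_{c=1}^{k-1}\frac c{r-c}.
\end{equation}
The decrements of $Q$ sum to $kJ$, so $\sum_i\min\{Q^{(i)},n/R\}=knJ/R$. Next put $y=(Q-n/R)^+$. A ring reduces $y^2$ by at most $2y$. The arrival of batch $j$ increases it by $\omega_j^2-((\omega_j-k)^+)^2\ge2k\omega_j-k^2$. Since $y$ starts and ends at $0$,
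\[
\sum_i(Q^{(i)}-n/R)^+\ge k\sum_j\omega_j-Jk^2/2 .
\]
Substituting these two sums in~\eqref{eq:area} proves~\eqref{eq:lower}.

\emph{Step 2: A reduction for~\eqref{eq:upper}.} From now on the degree is $R$. Fix $j$ and delete all later arrivals, which changes neither $\omega_j$ nor the law of $D_j$. Let $W$ be the number of waiting jobs. Let $\tau$ be the first time $t\ge a_j$ at which $Q\le n/R$. It comes $\lceil\omega_j\rceil$ rings after $a_j$.

After $\tau$, and as long as $W>0$, the number $W$ decreases at rate at least $n-R$, by Proposition~\ref{prop:structure}(c). Once $W=0$, batch $j$ needs an expected further time of at most $s(R)$. Thus
\[
\E[D_j-a_j]\le\frac{\E\omega_j+1}n+\frac{\E W(\tau)}{n-R}+s(R),
\]
and it remains to prove that
\begin{equation}\label{eq:goal}
\E W(\tau)\le CR\sqrt n\log n .
\end{equation}

\emph{Step 3: Linear recursions.} For $x=(x_0,\ldots,x_k)$ define
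\[
\av x=\frac{x_1+\dots+x_k+(R-k)x_k}R,\qquad
(\LL x)_c=(R-c+1)(x_{c-1}-x_c)\quad(1\le c\le k).
\]
Then $\av x$ is an average of $x_1,\ldots,x_k$ with all weights at least $1/R$, and
\begin{equation}\label{eq:sum}
\sum_{c=1}^k(\LL x)_c=R\,(x_0-\av x).
\end{equation}

For $1\le c\le k$, let $u_c$ count the batches that have completed at least $c$ jobs, including those that have departed. Put $u_0=A-W/R$. Each of the $RA$ jobs is waiting, in service, completed or removed. Hence
\begin{equation}\label{eq:busy}
B=R\,(u_0-\av u).
\end{equation}
Let $\Phi$ be the number of waiting jobs that belong to batches of phase at least $1$. For $c\ge2$, the number of servers working on batches of phase $c-1$ is $(\LL u)_c+\beta_c$, where $-\beta_c$ is the number of waiting jobs of these batches. By~\eqref{eq:sum} and~\eqref{eq:busy}, the same formula holds for $c=1$ with $\beta_1=\Phi$. A ring therefore changes $(u_1,\ldots,u_k)$ by
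\[
(\LL u+\beta)/n+\chi .
\]
Here $\sum_c\beta_c=0$ and $\|\beta\|_1=2\Phi$. Given the ring times, $\chi$ is a martingale difference with $\|\chi\|_1\le2$. Its coordinate mean
\[
\bar\chi=\frac1k\Bigl(\mathbf 1\{\text{the chosen server is busy}\}-\frac Bn\Bigr)
\]
satisfies $|\bar\chi|\le1/k$, and it vanishes when $B=n$.

We compare $u$ with a vector $v$ determined by the ring times. Put $v_0=A-(Q-n/R)^+/k$. Let $(v_1,\ldots,v_k)$ start at $0$ and change by $\LL v/n$ at each ring. By induction $v_1=A-Q/k$, so $(\LL v)_1=n(1-\iota)/k$. For $c\ge2$, a ring replaces $(\LL v)_c$ by a convex combination of $(\LL v)_{c-1}$ and $(\LL v)_c$. Thus $(\LL v)_c\le n/k$ for all $c$, and~\eqref{eq:sum} gives $R(v_0-\av v)\le n-n\iota/k$.

Let $d=v-u$ be the lag. If $B<n$, then $W=\Phi$ by Proposition~\ref{prop:structure}(b). With~\eqref{eq:busy} we obtain
\begin{equation}\label{eq:cases}
d_0\le\av d-\frac{n\iota}{kR}\quad\text{if }B=n,\qquad\qquad
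d_0=\frac\Phi R-\frac{(Q-n/R)^+}k\quad\text{if }B<n .
\end{equation}

\emph{Step 4: The noise.} We first bound $\Phi$. Arrivals do not change it. It can increase only when a ring falls on a pending batch. This has probability at most $R/n$, and the increase is at most $R$. If $\Phi>0$, the earliest pending batch has phase at least $1$, so a ring reduces $\Phi$ with probability at least $1-R/n$. These facts follow from Proposition~\ref{prop:structure}(b) and (c). Since $eR/n\le1/(4R)$ and $e^{-1/R}\le1-1/(2R)$, we get
\[
\E_\Pi e^{\Phi^{(i+1)}/R}\le\Bigl(1-\frac1{4R}\Bigr)\E_\Pi e^{\Phi^{(i)}/R}+\frac1{2R}.
\]
Hence $\E_\Pi e^{\Phi^{(i)}/R}\le2$ for every $i$.

Define $\zeta$ as follows. Always put $\zeta_0=\av\zeta$. Let $(\zeta_1,\ldots,\zeta_k)$ start at $0$ and change at each ring by
\[
(\LL\zeta-\beta)/n-(\chi-\bar\chi\mathbf 1).
\]
The linear part $\zeta\mapsto\zeta+\LL\zeta/n$ is a $k\times k$ matrix $P$ with nonnegative entries. Its columns sum to $1$ by~\eqref{eq:sum}, and every entry of its first row is at least $1/n$. Subtracting $1/n$ from that row does not change its action on vectors of sum zero. For such vectors, therefore, $\|Px\|_1\le(1-1/n)\|x\|_1$.

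Both $\beta$ and $\chi-\bar\chi\mathbf 1$ have sum zero. Unrolling the recursion gives
\[
|\zeta_0^{(i)}|\le|X|+2\sum_{l<i}\frac1n\Bigl(1-\frac1n\Bigr)^{i-1-l}\Phi^{(l)},
\]
where $X$ is a sum of martingale differences bounded by $3(1-1/n)^{i-1-l}$ for $l<i$. The Azuma--Hoeffding bound gives $\E_\Pi e^{\lambda|X|}\le2e^{9n\lambda^2/2}$. The weights in the second term sum to at most $1$, so Jensen's inequality applies to it. Put $\theta=1/(2\sqrt n)$, and note that $6\theta\le1/R$. H\"older's inequality with three factors now gives, for every $i$,
\begin{equation}\label{eq:noise}
\E_\Pi\exp\bigl(\theta|\zeta_0^{(i)}|+\theta\Phi^{(i)}\bigr)\le C .
\end{equation}

\emph{Step 5: A Lyapunov function.} Put $\xi=d-\zeta$. Arrivals do not change $(\xi_1,\ldots,\xi_k)$, and a ring changes it by $\LL\xi/n-\bar\chi\mathbf 1$. Let $F_c=e^{\theta\xi_c}$ for $0\le c\le k$, and let $V=F_1+\dots+F_k$. Apart from the common shift $-\bar\chi$, the new $\xi_c$ is a convex combination of $\xi_{c-1}$ and $\xi_c$. By convexity and~\eqref{eq:sum}, the value $V'$ after a ring satisfies
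\begin{equation}\label{eq:V}
V'\le e^{-\theta\bar\chi}\Bigl(V+\frac Rn\bigl(F_0-\av F\bigr)\Bigr),\qquad\text{where }\av F\ge V/R .
\end{equation}

Suppose first that $B=n$. Then $\bar\chi=0$ and $\xi_0-\av\xi=d_0-\av d$. Also $\theta n/(kR)\ge1$, because $n\ge4R^4$. By~\eqref{eq:cases} and Jensen's inequality, $F_0\le e^{-\iota}\av F\le(1-\iota/2)\av F$. Hence $V'\le(1-\iota/(2n))V$.

Suppose next that $B<n$. The conditional mean of $e^{-\theta\bar\chi}$ is at most $e^{\theta^2/2}=e^{1/(8n)}$. By~\eqref{eq:V}, the conditional mean of $V'$ is at most $(1-1/(2n))V+(2R/n)F_0$. Since $\theta/k\ge1/(2n)$, the second case of~\eqref{eq:cases} gives
\[
F_0\le e^{1/2}\,e^{\theta|\zeta_0|+\theta\Phi}\,e^{-Q/(2n)} .
\]

The quantities $\iota$ and $Q$ are fixed by the ring times. Combining the two cases with~\eqref{eq:noise}, we obtain
\[
\E_\Pi V^{(i+1)}\le e^{-\iota^{(i)}/(2n)}\,\E_\Pi V^{(i)}+\frac{CR}n\,e^{-Q^{(i)}/(2n)} .
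\]
As $V^{(0)}=k$, it follows that
\begin{equation}\label{eq:unroll}
\E_\Pi V^{(i)}\le k+\frac{CR}n\sum_{l<i}\exp\Bigl(-\frac1{2n}\Bigl(Q^{(l)}+\sum_{l<l'<i}\iota^{(l')}\Bigr)\Bigr).
\end{equation}

\emph{Step 6: Averaging over the ring times.} Take $i$ to be the number of rings in $[0,\tau]$. It is fixed by the ring times. There are no arrivals after $a_j$, so the state with index $i$ is the state at time $\tau$.

Each ring in $(a_j,\tau]$ reduces $Q$ by exactly $1$. These rings contribute at most $2n+1$ to the sum in~\eqref{eq:unroll}.

For the other rings, put $Z=\Pi-kA$ and $Z^*=\max_{[0,a_j]}Z$. The process $I=Q+Z$ is unchanged by arrivals and increases by $\iota$ at each ring. It is thus nondecreasing and at least $Z$, so $I(\tau)\ge Z^*$. If ring $l+1$ occurs at a time $t\le a_j$, then
\[
Q^{(l)}+\sum_{l<l'<i}\iota^{(l')}\ \ge\ Q(t)+I(\tau)-I(t)\ =\ I(\tau)-Z(t)\ \ge\ Z^*-Z(t).
\]
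By Proposition~\ref{prop:max} with $y=2n$, these rings contribute at most $Cn^2$ in expectation. Hence $\E V(\tau)\le CRn\le Cn^2$.

At time $\tau$ we have $v_0=A$, so $W=Rd_0$. By~\eqref{eq:cases},
\[
d_0\le\max\{\av d,\Phi/R\}\le\theta^{-1}\log(1+V)+|\zeta_0|+\Phi .
\]
Jensen's inequality and~\eqref{eq:noise} give $\E d_0(\tau)\le C\sqrt n\log n$. This proves~\eqref{eq:goal}, and with it the theorem.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor}} (which increases are safe)]
Both $c$ and $1/(r-c)$ increase on $\{1,\ldots,k-1\}$, and $c$ has mean $k/2$ there. Chebyshev's sum inequality, followed by $1/(R-c)\le(r/R)/(r-c)$, gives
\begin{equation}\label{eq:Delta}
\Delta\le\sum_{c=1}^{k-1}\Bigl(\frac1{R-c}-\frac1{2(r-c)}\Bigr)\le\Bigl(\frac rR-\frac12\Bigr)^{\!+}s(r).
\end{equation}
Part (a) follows from Theorem~\ref{thm:main} and $L(r)\ge s(r)\ge1/R$.

If $R\ge2r$, every term of the middle sum in~\eqref{eq:Delta} is negative. The term $c=1$ is at most
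\[
\frac1{2r-1}-\frac1{2r-2}\le-\frac1{4r^2}\le-\frac1{R^2}.
\]
If $r=k$, then $\frac1k\sum_{c=1}^{k-1}\frac c{k-c}=\frac12+\dots+\frac1k$. For $R\ge k+2$ this gives $\Delta\le\frac1{k+1}-\frac12\le-1/R^2$. In both cases the error term of Theorem~\ref{thm:main} is at most $1/(2R^2)$ once $n\ge C_1R^7$ with $C_1$ large enough. This proves (b) and (c).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:heavy}} (heavy-everywhere service, $k=1$, Poisson arrivals)]
The distribution is heavy-everywhere because $1+a+b\le(1+a)(1+b)$. At degree $r$ we have $\Prob(S_j>x)=(1+x)^{-2r/5}$. For $r\ge4$ the mean of $S_j$ is at most $5/3$. The earliest batch in the system is always launched, so the system empties no later than an $M/G/1$ queue with service times $S_j$. That queue has load at most $5/6$. Hence the system is stable, and a busy period contains a finite expected number of batches.

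At degree $8$ the system is this $M/G/1$ queue, and $\E S_j^2<\infty$, so the average latency is finite. At degree $4$ the servers are taken and released in groups of four, and the system is an $M/G/2$ queue with service times $S_j$. Scheller-Wolf and Sigman~\cite{SWS} prove that a first-come, first-served $GI/GI/2$ queue with arrival rate $\lambda$ has a finite mean stationary waiting time if $\lambda\E S<1$ and $\E S^{3/2}<\infty$. Both conditions hold here, since $\lambda\E S=5/6$ and the tail exponent is $8/5$.

At degree $5$, consider a batch that finds the system empty. It holds five servers for a time $S$ with $\Prob(S>x)=(1+x)^{-2}$. Meanwhile the other three servers serve the later batches one at a time. They form an $M/G/1$ queue, independent of $S$, whose service time has tail $(1+x)^{-6/5}$ and mean $5$. By the elementary renewal theorem, the expected number $N(x)$ of batches in this queue at time $x$ is at least $(\frac12-\frac15-o(1))x$. The expected total latency in a busy period is therefore at least
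\[
\int_0^\infty(1+x)^{-2}N(x)\,dx=\infty .
\]
By the renewal-reward theorem, the long-run average latency is infinite.
\end{proof}

\end{document}
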